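\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Can}{2^{\mathbb{N}}}
\newcommand{\LPO}{\textsf{LPO}}
\newcommand{\SUC}{\textsf{SUC}}
\newcommand{\COMP}{\textsf{COMP}}
\newcommand{\BDN}{\textsf{BD-N}}
\begin{document}

\title{\textsf{Compact Images, Composition, and the Fan Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mappings that are uniformly continuous on compact sets cannot be proved constructively to be closed under composition. The known obstruction is the fan theorem. We show that there is a second one. For composites $\Can\to\Q\to\N$, closure is equivalent to the uniform continuity of every \emph{sequentially} continuous mapping of $\Can$ into $\N$. That principle does not follow from monotone bar induction, Markov's principle and dependent choice, and its negation is consistent with the full fan theorem.
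\end{abstract}

\section{Introduction}

We work\footnote{MSC: 03F60, 03F55, 03C90, 26E40. Keywords: constructive, compact image, composition, fan theorem, topological model.} in Bishop's constructive mathematics, \textbf{BISH} \cite{BB}, so our logic is intuitionistic and dependent choice is available. The exception is the construction of models in Section 3, which takes place in classical set theory.

In his treatment of Ekeland's principle, Bridges \cite{Bridges} follows Bishop in calling a mapping continuous when it is uniformly continuous near every \textsc{compact image}, that is, near the range of every uniformly continuous mapping of a compact space into its domain. The reason for this definition is that the obvious one behaves badly. Call a mapping between metric spaces \textsc{compactly continuous} if it is uniformly continuous on each compact subset of its domain. Then \textbf{BISH} does not prove the \textsc{Composition Principle}:

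\begin{quote}
\COMP: The composite of two compactly continuous mappings is compactly continuous.
\end{quote}

\noindent
What has to be added to \textbf{BISH} before we can do without compact images? In particular, is Brouwer's fan theorem enough?

Earlier work suggests that it should be. The standard counterexample composes the reciprocal with the Julian--Richman function \cite{JR}, which is positive and uniformly continuous but has infimum $0$. Waaldijk \cite{Waaldijk} and Schuster \cite{Schuster} showed that a notion of continuity which means uniform continuity on compact domains, admits the reciprocal, and is preserved by composition commits us to the fan theorem for detachable bars; see also \cite[Sec.\ 9]{Veldman}. In the other direction, the full fan theorem makes every pointwise continuous mapping on a compact space uniformly continuous, and so proves \COMP\ for pointwise continuous mappings. Kawai \cite{Kawai} has identified the fan theorem needed to pass from pointwise continuity on a complete separable space to uniform continuity near compact images.

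Nevertheless, the fan theorem is not enough. The principle that governs composition turns out to be this one:

\begin{quote}
\SUC: Every sequentially continuous mapping of $\Can$ into $\N$ is uniformly continuous.
\end{quote}

\noindent
In Theorem \ref{main} we prove that \SUC\ is equivalent to the instance of \COMP\ for composites $\Can\to\Q\to\N$, and to several more general composition principles. In Theorems \ref{indep} and \ref{false} we show that no version of the fan theorem proves \SUC. The first of these theorems also shows that composition can fail when the inner mapping is the binary expansion map and the outer one is sequentially continuous. So in the positive result just quoted, pointwise continuity cannot be weakened to sequential continuity.

The same models show that sequential continuity cannot be proved to imply pointwise continuity on $\Can$ or on $[0,1]$. For arbitrary separable spaces that implication is equivalent to Ishihara's principle \BDN\ \cite{Ish92}, which fails in models of Lietz and Streicher \cite{LS} and of Lubarsky \cite{Lub}. We know of no earlier countermodel with a compact domain.

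Our classification of the unrestricted principle \COMP\ is exact only in the presence of \BDN\ and the weak Markov principle \textsf{WMP} (Corollary \ref{cor}). Both hold in classical, intuitionistic and recursive mathematics \cite{Ish92}. We leave open whether \SUC\ alone implies \COMP.

We now fix some terminology. All metrics are denoted by $\rho$, and $x\neq y$ means $\rho(x,y)>0$. A \textsc{compact} space is inhabited, totally bounded and complete. A mapping $h$ between metric spaces is

\begin{itemize}
\item[$\blacktriangleright$] \textsc{strongly extensional} if $h(x)\neq h(y)$ implies $x\neq y$;
\item[$\blacktriangleright$] \textsc{sequentially continuous} if $x_n\to x$ implies $h(x_n)\to h(x)$;
\item[$\blacktriangleright$] \textsc{uniformly sequentially continuous} if $\rho(x_n,x_n')\to0$ implies $\rho(h(x_n),h(x_n'))\to0$.
\end{itemize}

A \textsc{word} is a finite binary sequence. For a word $u$ we write $|u|$ for its length, $\hat u$ for $u$ followed by zeros, and $C_u$ for the set of $\alpha\in\Can$ with prefix $u$. The prefix of $\alpha$ of length $n$ is $\bar\alpha n$. A set of words is \textsc{bounded} if the lengths of its members are bounded, and is a \textsc{bar} if each $\alpha\in\Can$ has a prefix in it. The \textsc{full fan theorem} says that every bar contains a bounded bar; its restriction to detachable bars is \textsf{FAN}$_\Delta$. The \textsc{limited principle of omniscience}, \LPO, says that each binary sequence either has a term equal to $1$ or has all terms equal to $0$.

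We use four standard results of \textbf{BISH}.

\begin{itemize}
\item[$\bullet$] \emph{Ishihara's second trick} \cite[Lemma 2]{Ish91}. Let $h$ be a strongly extensional mapping on a complete metric space, let $x_n\to x$, and let $0<\delta<\varepsilon$. Then either $\rho(h(x_n),h(x))<\varepsilon$ for all large $n$, or $\rho(h(x_n),h(x))>\delta$ for infinitely many $n$.
\item[$\bullet$] \emph{Bishop's lemma} \cite[Ch.\ 4, (3.8)]{BB}. If $L$ is a complete located subset of a metric space and $x$ is a point of that space, then there is $s\in L$ such that $x\neq s$ implies $\rho(x,L)>0$.
\item[$\bullet$] \emph{Cantor's theorem} \cite[Ch.\ 2, (2.19)]{BB}. Given a sequence of real numbers, each proper interval contains a number apart from all its terms.
\item[$\bullet$] Every compact metric space is the range of a uniformly continuous mapping on $\Can$ \cite[Prop.\ 7.4.3]{TvD}.
\end{itemize}

\section{Sequential Continuity and Composition}

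The first four results are known or routine, and we include their short proofs.

\begin{lemma}
\label{se}Every sequentially continuous mapping is strongly extensional.
\end{lemma}

\begin{proof}
Let $h(x)\neq h(y)$. For each $n$, either record that $\rho(x,y)<2^{-n}$ and put $z_n=y$, or record that $x\neq y$ and put $z_n=x$. Then $z_n\to x$, so $\rho(h(z_n),h(x))<\rho(h(y),h(x))$ for some $n$. For this $n$ we must have recorded $x\neq y$.
\end{proof}

The next proposition lets us assume \LPO\ when proving sequential continuity. It is a reformulation of Ishihara's argument in \cite{Ish91}; see also \cite{DH}.

\begin{proposition}
\label{elim}Let $h$ be a strongly extensional mapping on a complete metric space. If \LPO\ implies that $h$ is sequentially continuous, then $h$ is sequentially continuous.
\end{proposition}

\begin{proof}
Let $x_n\to x$ and $\varepsilon>0$. By Ishihara's second trick, it suffices to refute the assumption that $\rho(h(x_n),h(x))>\varepsilon/2$ for infinitely many $n$. Passing to a subsequence, assume this for all $n$.

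Given a binary sequence $(a_n)$, put $z_n=x$ if $a_k=0$ for all $k\leqslant n$. Otherwise put $z_n=x_k$, where $k$ is least with $a_k=1$. The sequence $(z_n)$ is Cauchy; let $z$ be its limit. If $\rho(h(z),h(x))<\varepsilon/2$, then all $a_k$ are $0$. If $h(z)\neq h(x)$, then $z\neq x$, so some $a_k$ is $1$. Thus \LPO\ holds. Hence $h$ is sequentially continuous, which contradicts our assumption.
\end{proof}

\begin{lemma}
\label{useq}Every uniformly sequentially continuous mapping $h:\Can\to\N$ is uniformly continuous.
\end{lemma}

\begin{proof}
For each $n$, if some word $u$ of length $n$ satisfies $h(\hat u)\neq h(\widehat{u1})$, let $(\alpha_n,\beta_n)$ be such a pair $(\hat u,\widehat{u1})$. Otherwise take $\alpha_n=\beta_n$. Since $\rho(\alpha_n,\beta_n)\to0$, the second case occurs for all $n$ from some $N$ onwards. So, for $|v|\geqslant N$, the value $h(\hat v)$ depends only on the first $N$ digits of $v$. By sequential continuity, $h(\alpha)$ depends only on $\bar\alpha N$.
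\end{proof}

\begin{lemma}
\label{lpo}Assume \LPO. Then
\begin{enumerate}
\item[\emph{(i)}] a mapping that is sequentially continuous on each compact subset of its domain is sequentially continuous;
\item[\emph{(ii)}] a sequentially continuous mapping on a compact space is uniformly sequentially continuous;
\item[\emph{(iii)}] \SUC\ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x_n\to x$. It is enough to show that the totally bounded set $S=\{x,x_0,x_1,\ldots\}$ is complete. By \LPO, a point of its completion either belongs to $S$ or is apart from every point of $S$. In the second case, since $x_n\to x$, it is bounded away from $S$, which is absurd.

(ii) With countable choice, \LPO\ decides whether a detachable subset of $\N$ is bounded or infinite. The usual bisection argument therefore shows that $\Can$, and hence every compact space, is sequentially compact. Let $h$ be sequentially continuous on such a space, let $\rho(x_n,x_n')\to0$, and let $\varepsilon>0$. The set of $n$ with $\rho(h(x_n),h(x_n'))>\varepsilon$ is detachable. If it were infinite, then along a subsequence of it $x_n$ and $x_n'$ would have a common limit, contrary to sequential continuity. So it is bounded.

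(iii) follows from (ii) and Lemma \ref{useq}.
\end{proof}

We can now say how much of \COMP\ survives in \textbf{BISH}.

\begin{proposition}
\label{seqcomp}Let $f:X\to Y$ and $g:Y\to Z$ be sequentially continuous on compact sets, and let $K\subset X$ be compact. If $g\circ f$ is strongly extensional on $K$, then it is sequentially continuous on $K$. This applies whenever $g$ is strongly extensional.
\end{proposition}

\begin{proof}
Under \LPO, $g$ is sequentially continuous by Lemma \ref{lpo}(i), and therefore so is $g\circ f$ on $K$. Now apply Proposition \ref{elim}. For the last sentence, $f$ is strongly extensional on $K$ by Lemma \ref{se}.
\end{proof}

The converse direction rests on the following construction. It exploits the fact that a compact set of rational numbers is easier to search than a compact image.

\begin{proposition}
\label{key}Suppose that $g\circ f$ is uniformly continuous whenever $f:\Can\to\Q$ is uniformly continuous and $g:\Q\to\N$ is compactly continuous. Let $D$ be a detachable set of words, none a proper prefix of another, such that
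\begin{enumerate}
\item[\emph{(a)}] each $\alpha\in\Can$ either has a prefix in $D$ or has none, and
\item[\emph{(b)}] \LPO\ implies that $D$ is bounded.
\end{enumerate}
Then $D$ is bounded.
\end{proposition}

\begin{proof}
Using (a), put $f(\alpha)=2^{-|u|}$ if $\alpha$ has the prefix $u\in D$, and $f(\alpha)=0$ if it has no prefix in $D$. If $\bar\alpha n=\bar\beta n$, then either $f(\alpha)=f(\beta)$ or both values lie in $[0,2^{-n}]$. So $f:\Can\to\Q$ is uniformly continuous.

The set $A=\{|u|:u\in D\}$ is detachable. Let $t_n=2^{-n}\sqrt2$ and $J_n=(t_{n+1},t_n)$, so that $2^{-n}\in J_n$. Define $g:\Q\to\N$ by
\[
g(q)=\begin{cases}n&\text{if }n\in A\text{ and }q\in J_n,\\ 0&\text{if there is no such }n.\end{cases}
\]
Then $g(f(\hat u))=|u|$ for each $u\in D$. A uniformly continuous mapping of $\Can$ into $\N$ is bounded, so it suffices to prove that $g$ is compactly continuous.

Let $L\subset\Q$ be compact. Each $t_n$ is apart from every rational number, so $\rho(t_n,L)>0$ by Bishop's lemma. Put $\delta_N=\min_{n\leqslant N}\rho(t_n,L)$. Two points of $L$ less than $\delta_N$ apart lie on the same side of each of $t_0,\ldots,t_N$. This has two consequences. First, by inspecting a finite $\delta_{n+1}$-approximation to $L$ we can decide whether $L$ meets $J_n$. Secondly, $g$ is uniformly continuous on $L$ as soon as there is $N$ such that
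\begin{equation}
L\cap J_n=\varnothing\quad\text{for all }n\in A\text{ with }n\geqslant N. \label{tail}
\end{equation}
Indeed, $g$ then agrees at any two points of $L$ less than $\delta_N$ apart.

Under \LPO, (b) supplies such an $N$. Moreover, $g$ is strongly extensional, because rational numbers are either equal or apart. So Proposition \ref{elim} shows, without \LPO, that $g$ is sequentially continuous on $L$.

By Bishop's lemma there is $s\in L$ such that $s\neq0$ implies $\rho(0,L)>0$. Since $s$ is rational, either $\rho(0,L)>0$ or $0\in L$. In the first case (\ref{tail}) holds for large $N$. In the second, choose $q_n\in L\cap J_n$ if $n\in A$ and $L$ meets $J_n$, and put $q_n=0$ otherwise. Then $q_n\to0$ in $L$, so there is $N\geqslant1$ with $g(q_n)=0$ for all $n\geqslant N$. As $g(q_n)=n$ whenever the first clause applies, (\ref{tail}) holds in this case too.
\end{proof}

We are ready for the characterisation. A set is \textsc{countable} if it is the range of a sequence.

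\begin{theorem}
\label{main}The following are equivalent over \textbf{BISH}.
\begin{enumerate}
\item[\emph{(i)}] If $f:\Can\to\Q$ is uniformly continuous and $g:\Q\to\N$ is compactly continuous, then $g\circ f$ is uniformly continuous.
\item[\emph{(ii)}] \SUC.
\item[\emph{(iii)}] Every sequentially continuous mapping of a compact metric space into a metric space is uniformly sequentially continuous.
\item[\emph{(iv)}] If $f:X\to Y$ and $g:Y\to Z$ are compactly continuous, $g$ is strongly extensional, and $Y$ or $Z$ is countable, then $g\circ f$ is compactly continuous.
\item[\emph{(v)}] The strongly extensional mappings between metric spaces that are uniformly sequentially continuous on compact sets are closed under composition.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We first derive \textsf{FAN}$_\Delta$. Let $D$ be the set of minimal words of a detachable bar. Condition (a) of Proposition \ref{key} is clear. The mapping that sends $\alpha$ to the length of its prefix in $D$ is pointwise continuous, so (b) follows from Lemma \ref{lpo}(iii). Hence $D$ is bounded.

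Now let $h:\Can\to\N$ be sequentially continuous. For a word $w$, let $D_w$ be the detachable set of minimal extensions $u$ of $w$ such that $h(\hat u)\neq h(\hat w)$. For each $\alpha$ the sequence $h(\widehat{\bar\alpha n})$ is eventually equal to $h(\alpha)$, so a finite search decides whether $\alpha$ has a prefix in $D_w$. Under \LPO, $h(\alpha)$ depends only on $\bar\alpha N$ for some $N\geqslant|w|$, and then $N$ bounds $D_w$. Proposition \ref{key} shows that $D_w$ is bounded. Therefore
\[
B=\{w:D_w=\varnothing\}
\]
is detachable. By sequential continuity, $h$ is constant on $C_w$ for each $w\in B$.

To see that $B$ is a bar, fix $\alpha$. Choose $u_n\in D_{\bar\alpha n}$ if $\bar\alpha n\notin B$, and put $u_n=\bar\alpha n$ otherwise. Both $\widehat{u_n}$ and $\widehat{\bar\alpha n}$ converge to $\alpha$, so $h$ agrees on them for some $n$. For this $n$ we have $\bar\alpha n\in B$. It now follows from \textsf{FAN}$_\Delta$ that $h$ is uniformly continuous.

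\smallskip
(ii)$\Rightarrow$(iii). Let $h$ be sequentially continuous on a compact space $K$. Choose a uniformly continuous mapping $(\pi_0,\pi_1)$ of $\Can$ onto $K\times K$, and put
\begin{equation}
d(\gamma)=\rho(\pi_0\gamma,\pi_1\gamma),\qquad H(\gamma)=\rho(h(\pi_0\gamma),h(\pi_1\gamma)). \label{dH}
\end{equation}
Then $d$ is uniformly continuous and $H$ is sequentially continuous. By Lemma \ref{se}, $H(\gamma)>0$ implies $d(\gamma)>0$.

Let $d(\gamma_n)\to0$ and $\varepsilon>0$. Choose a detachable set $E\subset\N$ such that $H(\gamma_n)>\varepsilon/2$ for $n\in E$ and $H(\gamma_n)<\varepsilon$ for $n\notin E$. We must show that $E$ is bounded. For $\gamma\in\Can$ let
\[
E_\gamma=\{n\in E:\gamma\text{ and }\gamma_n\text{ have the same first }n\text{ digits}\}.
\]
Put $\gamma_n'=\gamma_n$ for $n\in E_\gamma$ and $\gamma_n'=\gamma$ otherwise, so that $\gamma_n'\to\gamma$. Either $H(\gamma)<\varepsilon/2$ or $H(\gamma)>0$. In the first case, $H(\gamma_n')<\varepsilon/2$ for all large $n$. In the second, $d(\gamma_n)<\frac12d(\gamma)<d(\gamma_n')$ for all large $n$. In both cases $E_\gamma$ is bounded, so we can define
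\[
\varphi(\gamma)=\max(E_\gamma\cup\{0\}).
\]
If $\varphi(\gamma)=n>\varphi(\beta)$, then $n\in E_\gamma$ and $n\notin E_\beta$, so $\bar\gamma n\neq\bar\beta n$. Thus $\varphi$ is strongly extensional. Under \LPO, Lemma \ref{lpo}(ii) shows that $E$ is bounded, and then $\varphi$ is uniformly continuous. By Proposition \ref{elim}, $\varphi$ is sequentially continuous. By (ii), it is uniformly continuous and hence bounded. Since $\varphi(\gamma_n)\geqslant n$ for $n\in E$, the set $E$ is bounded.

\smallskip
(ii)$\Rightarrow$(iv). Let $K\subset X$ be compact and let $h$ be the restriction of $g\circ f$ to $K$. It is sequentially continuous by Proposition \ref{seqcomp}, and its values are among the terms of a sequence $(z_i)$. Define $d$ and $H$ by (\ref{dH}).

Given $\varepsilon>0$, use Cantor's theorem to choose $\delta\in(0,\varepsilon)$ apart from all the numbers $\rho(z_i,z_j)$. Then $H(\gamma)\neq\delta$ for every $\gamma$, so the set $C=\{\gamma:H(\gamma)>\delta\}$ has a sequentially continuous characteristic function. By (ii), $C$ is a finite union of sets $C_u$. If it is empty, there is nothing more to prove. Otherwise $m=\inf_Cd$ exists.

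For each $n$, either record that $m<2^{-n}$ and choose $\gamma_n\in C$ with $d(\gamma_n)<2^{-n}$, or record that $m>0$ and choose $\gamma_n$ with $d(\gamma_n)=0$. By (iii), which we have already deduced from (ii), $H(\gamma_n)<\delta$ for some $n$. Hence $m>0$. If $x,x'\in K$ and $\rho(x,x')<m$, then $\rho(h(x),h(x'))<\delta<\varepsilon$.

\smallskip
Finally, (iii)$\Rightarrow$(v) follows from Proposition \ref{seqcomp}. Since every mapping on $\Q$ is strongly extensional, (iv) implies (i); and so does (v), by Lemma \ref{useq}.
\end{proof}

We can now place \COMP\ among familiar principles. Berger \cite{Berger} proved that the fan theorem for $c$-bars, \textsf{FAN}$_c$, is equivalent to the uniform continuity of every pointwise continuous mapping of $\Can$ into $\N$. The lesser limited principle of omniscience, \textsf{LLPO}, is equivalent to the statement that every uniformly continuous real-valued function on a compact space attains its infimum \cite{Ish90}.

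\begin{corollary}
\label{cor}In \textbf{BISH},
\[
\textsf{LLPO}\ \Rightarrow\ \COMP\ \Rightarrow\ \SUC\ \Rightarrow\ \textsf{FAN}_c.
\]
Given \BDN\ and \textsf{WMP}, the last three principles are equivalent.
\end{corollary}

\begin{proof}
Assume \textsf{LLPO}, and let $f$ be uniformly continuous on a compact space $K$. For $y$ in the completion of $f(K)$, the function $x\mapsto\rho(f(x),y)$ attains its infimum $0$. So $f(K)$ is compact, and \COMP\ follows.\footnote{Thus \textsf{LLPO} implies \SUC. For the corresponding result about pointwise continuous functions, see \cite{Diener,Hendtlass}.} The second implication comes from Theorem \ref{main}, and the third from Berger's theorem.

For the last assertion we use three published facts. Under \BDN, sequentially continuous mappings on separable spaces are pointwise continuous \cite{Ish92}, and uniformly sequentially continuous ones are uniformly continuous \cite{BISV}. Under \textsf{WMP}, every mapping on a complete metric space is strongly extensional \cite{Ish92}. The first fact shows that \textsf{FAN}$_c$ implies \SUC. The other two, with Proposition \ref{seqcomp} and Theorem \ref{main}(iii), show that \SUC\ implies \COMP.
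\end{proof}

\section{Thin Sets and the Fan Theorem}

Our counterexamples will be functions with at most one bump. Their sequential continuity comes from the following lemma of \textbf{BISH}.

\begin{lemma}
\label{bump}Let $D$ be a detachable set of words with at most one element, and let $X$ be a complete metric space. For each word $u$ let $\varphi_u:X\to\R$ be uniformly continuous. Suppose that $\varphi:X\to\R$ equals $\varphi_u$ if $u\in D$, and that $\varphi(x)\neq0$ implies that $D$ is inhabited. Then $\varphi$ is sequentially continuous.
\end{lemma}

\begin{proof}
If $\varphi(x)\neq\varphi(y)$, then one of these values is apart from $0$, so $\varphi=\varphi_u$ for some $u$, and $x\neq y$. Under \LPO, $D$ is inhabited or empty, so $\varphi$ is some $\varphi_u$ or is $0$. Apply Proposition \ref{elim}.
\end{proof}

From here on we reason classically about topological models; see \cite{FH,Grayson}. The model over a space $\Omega$ satisfies intuitionistic Zermelo--Fraenkel set theory, \textbf{IZF}, and the full fan theorem. Its natural numbers and words are the standard ones. Over an open set $U$, its binary sequences and Dedekind reals are the continuous mappings of $U$ into $\Can$ and $\R$. At an isolated point it is the classical universe. We write $[\![P]\!]$ for the truth value of $P$, and say that $U$ \textsc{forces} $P$ if $U\subset[\![P]\!]$.

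Suppose that every open cover of every open set is refined by a partition into open sets. Then local witnesses for an existential statement forced by $U$ can be glued into one witness over $U$. Iterating this gives dependent choice, \textsf{DC}. In that case the Cauchy and Dedekind reals agree, and our \textbf{BISH} results hold in the model.

Let $W$ be the set of words, and $W_v$ the set of extensions of $v$, including $v$ itself. A set $A\subset W$ is \textsc{thin} if every word has an extension $v$ with $A\cap W_v=\varnothing$. A property holds for \textsc{almost all} words if it holds outside a thin set. The thin sets form an ideal containing the finite sets.\footnote{This is a version of the ideal of nowhere dense sets of rationals. What we exploit is the failure of the Bolzano--Weierstrass theorem for convergence modulo that ideal, which is known from \cite{FMRS}.} The sets $W_v$ are not thin; nor is the set of words of even length, or that of words of odd length. Directly from the definition we have:
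\begin{equation}
\text{if every word has an extension }v\text{ with }A\cap W_v\text{ thin, then }A\text{ is thin.} \label{local}
\end{equation}

Let $\Omega=W\cup\{\ast,\infty\}$. Declare a subset open if it omits $\infty$, or if it contains $\infty$, $\ast$ and almost all words. Every point other than $\infty$ is isolated. A mapping $x$ of a neighbourhood of $\infty$ into a metric space is continuous just when $x(\ast)=x(\infty)$ and, for each $\varepsilon>0$, we have $\rho(x(u),x(\infty))<\varepsilon$ for almost all $u$.

Recall that \textsc{Markov's principle}, \textsf{MP}, says that a binary sequence which is not identically $0$ has a term equal to $1$. \textsc{Monotone bar induction} concerns sets $B\subset Q$ of finite sequences of natural numbers. It assumes that $B$ is closed under extension, that each element of $\N^{\N}$ has a prefix in $B$, and that $Q$ is \textsc{inductive}: it contains a sequence whenever it contains all its one-step extensions. It concludes that $Q$ contains the empty sequence.

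\begin{proposition}
\label{axioms}The model over $\Omega$ satisfies \textsf{DC}, \textsf{MP} and monotone bar induction.
\end{proposition}

\begin{proof}
To refine an open cover of $U$ by a partition, take one member containing $\infty$ (if $\infty\in U$) and the remaining singletons. This gives \textsf{DC}. The other two principles hold at isolated points, so we need only consider a neighbourhood $U$ of $\infty$.

If $U$ forces that $\alpha$ is not identically $0$, then $\alpha(\ast)$ has a term equal to $1$. As $\alpha(\infty)=\alpha(\ast)$, the corresponding term of $\alpha$ equals $1$ on a neighbourhood of $\infty$. This proves \textsf{MP}.

Let $U$ force the hypotheses of monotone bar induction. Classically, those hypotheses imply that $Q$ contains every finite sequence. So $U\setminus\{\infty\}$ forces $s\in Q$ for every $s$, and therefore
\[
Q'=\{s:\infty\in[\![s\in Q]\!]\}=\{s:U\text{ forces }s\in Q\}.
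\]
The second description shows that $Q'$ is inductive. The first, applied to constant sections, shows that every element of $\N^{\N}$ has a prefix in $Q'$. If the empty sequence were not in $Q'$, inductiveness would produce an infinite sequence with no prefix in $Q'$. So $U$ forces that the empty sequence is in $Q$.
\end{proof}

Define the \textsc{binary expansion map} $b:\Can\to[0,1]$ by $b(\alpha)=\sum_i\alpha_i2^{-i-1}$. For a word $u$, let
\[
I_u=[\,b(\hat u),\,b(\hat u)+2^{-|u|}\,],
\]
let $m_u$ be the midpoint of $I_u$, and let $\tau_u(x)=\max\{0,1-2^{|u|+1}|x-m_u|\}$. Thus $\tau_u$ is a tent of height $1$ on $I_u$.

In the model over $\Omega$, let $D$ be the set of words given by
\[
[\![u\in D]\!]=\{u\}.
\]
These truth values are clopen and pairwise disjoint, so $D$ is detachable and has at most one element.

\begin{proposition}
\label{total}In the model over $\Omega$, the definitions
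\[
G(x)=\begin{cases}\tau_u(x)&\text{if }u\in D\text{ and }x\in I_u,\\0&\text{if there is no such }u,\end{cases}
\]
and
\[
h(\alpha)=\begin{cases}1&\text{if }\alpha\text{ has a prefix in }D,\\0&\text{if it has none}\end{cases}
\]
give sequentially continuous functions on $[0,1]$ and $\Can$ respectively. No neighbourhood of $\infty$ forces either $h$ or $G\circ b$ to be pointwise continuous.
\end{proposition}

\begin{proof}
Let $x:U\to[0,1]$ be continuous. Over $U$, the first case in the definition of $G(x)$ has truth value
\[
A=\{u\in U\cap W:x(u)\in I_u\}.
\]
We show that $U\setminus A$ is open, and hence forces the second case. We may assume that $\infty\in U$. Every word has an extension $v$ with $x(\infty)\notin I_v$, and then $x(u)\notin I_v$ for almost all $u$. Since $I_u\subset I_v$ for $u\in W_v$, the set $A\cap W_v$ is thin. By (\ref{local}), $A$ is thin, as required. Thus $G$ is defined throughout $[0,1]$.

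Now argue inside the model. If $b(\alpha)\in I_u$ for some $u\in D$, then $D=\{u\}$, and we can decide whether $\alpha$ has a prefix in $D$. If there is no such $u$, then $\alpha$ has no prefix in $D$. So $h$ is defined throughout $\Can$. Lemma \ref{bump} applies to $G$ with $\varphi_u=\tau_u$, and to $h$ with $\varphi_u$ the characteristic function of $C_u$.

Suppose that a neighbourhood of $\infty$ forced $h$ or $G\circ b$ to be continuous at the zero sequence. Then, for some $k$, a smaller neighbourhood $U$ would force that function to vary by less than $1$ on $C_{0^k}$. The set $U$ contains a word $u$ extending $0^k1$. At the point $u$ we have $D=\{u\}$, so both functions take the value $0$ at the zero sequence and the value $1$ at $\widehat{u1}$. This is a contradiction.
\end{proof}

Let $Y=b(\Can)$, formed in the model. This compact image is the set of numbers in $[0,1]$ that have a binary expansion. We show next that its compact subsets are too small to detect the bump in $G$.

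\begin{proposition}
\label{hidden}In the model over $\Omega$, the restriction of $G$ to $Y$ is compactly continuous.
\end{proposition}

\begin{proof}
At an isolated point, $G$ is a tent or is $0$. So let $U$ be a neighbourhood of $\infty$ forcing that $L$ is a compact subset of $Y$. At each isolated point $p\in U$, the set $L$ is an ordinary nonempty compact set $L_p\subset[0,1]$. For each real number $r$ of the ground model, $\rho(r,L)$ is a continuous function $d_r$ on $U$, and $d_r(p)=\rho(r,L_p)$ at isolated points. We claim that
\begin{equation}
\text{for every word }w\text{ there is }r\in I_w\text{ with }d_r(\infty)>0. \label{gap}
\end{equation}

Suppose instead that $d_r(\infty)=0$ for all $r\in I_w$, and write $m=m_w$. Taking $r=m\pm\eta$, we see that for each sufficiently small $\eta>0$ and almost all $u$, the set $L_u$ meets both $(m-2\eta,m)$ and $(m,m+2\eta)$. For $u\in U\cap W$, choose $y(u)\in L_u$ as follows.
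\begin{itemize}
\item If $|u|$ is even and $L_u$ has points above $m$, choose one within $2^{-|u|}$ of the infimum of those points.
\item If $|u|$ is odd and $L_u$ has points below $m$, choose one within $2^{-|u|}$ of the supremum of those points.
\item In the remaining cases, choose any point of $L_u$.
\end{itemize}
Put $y(\ast)=y(\infty)=m$, noting that $m\in L_\ast$ because $d_m(\ast)=d_m(\infty)=0$. For each sufficiently small $\eta>0$ we have $|y(u)-m|<2\eta+2^{-|u|}$ for almost all $u$, so $y$ is continuous on $U$. The real number $\rho(y,L)$ vanishes at every isolated point of $U$, and hence throughout $U$. Since $L$ is complete, $U$ forces $y\in L$.

It follows that $y=b(\alpha)$ near $\infty$, for some continuous $\alpha$. On a smaller neighbourhood, the first $|w|+1$ digits of $\alpha$ form a constant word $v$. Thus $y(u)\in I_v$ for almost all $u$. As $m$ is a multiple of $2^{-|v|}$, the interval $I_v$ lies in $[0,m]$ or in $[m,1]$. But $y(u)>m$ for almost all $u$ of even length, and $y(u)<m$ for almost all $u$ of odd length. Neither set of words is thin, so we have a contradiction. This proves (\ref{gap}).

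Now let
\[
A=\{u\in U\cap W:L_u\cap I_u\neq\varnothing\}.
\]
Given a word $w$, take $r$ as in (\ref{gap}), and choose an extension $v$ of $w$ with $r\in I_v$ and $2^{-|v|}<d_r(\infty)$. For almost all $u$ we have $d_r(u)>2^{-|v|}$, so that $L_u$ misses $I_v$. Hence $A\cap W_v$ is thin, and by (\ref{local}) so is $A$. Therefore $U\setminus A$ is a neighbourhood of $\infty$. It forces that no point of $L$ lies in an interval $I_u$ with $u\in D$, and so that $G$ vanishes on $L$.
\end{proof}

These propositions answer the question raised in the Introduction.

\begin{theorem}
\label{indep}None of the following is provable in \textbf{IZF} with \textsf{DC}, \textsf{MP}, monotone bar induction and the full fan theorem.
\begin{enumerate}
\item[\emph{(i)}] Every sequentially continuous mapping of $\Can$ into $\{0,1\}$ is pointwise continuous.
\item[\emph{(ii)}] Every sequentially continuous mapping of $[0,1]$ into $\R$ is pointwise continuous.
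\item[\emph{(iii)}] If $g:b(\Can)\to\R$ is both compactly continuous and sequentially continuous, then $g\circ b$ is uniformly continuous.
\item[\emph{(iv)}] Any of the statements in Theorem \ref{main}.
\end{enumerate}
In particular, \COMP\ is not provable in that theory.
\end{theorem}

\begin{proof}
The model over $\Omega$ satisfies the theory, by Proposition \ref{axioms}. By Propositions \ref{total} and \ref{hidden}, the functions $h$, $G$ and $G|_Y$ show that $\infty$ lies outside the truth values of (i), (ii) and (iii) respectively. Each statement in Theorem \ref{main} implies \SUC, and therefore (i).
\end{proof}

In this model \COMP\ holds at the isolated points, so it is not actually false. We can make it false by letting every point play the part of $\infty$.

\begin{theorem}
\label{false}There is a topological model of \textbf{IZF}, \textsf{DC} and the full fan theorem in which the negations of \SUC\ and \COMP\ hold.
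\end{theorem}

\begin{proof}
Let $\Omega'$ be the set of finite sequences of words. Call $U\subset\Omega'$ open if, for each $s\in U$, the successor $s^\frown u$ is in $U$ for almost all words $u$. The set $T_s$ of extensions of $s$ is clopen. If $U$ is open and $s\in U$, then
\[
\{t\in T_s:\text{every prefix of }t\text{ that extends }s\text{ is in }U\}
\]
is a clopen neighbourhood of $s$ contained in $U$. Since $\Omega'$ is countable, every open cover of an open set is refined by a sequence of clopen sets, which we can make disjoint. So \textsf{DC} holds.

Fix $s\in\Omega'$ and define $D$ by $[\![u\in D]\!]=T_{s^\frown u}$. Again $D$ is detachable and has at most one element. Let $\alpha:U\to\Can$ be continuous. Over $U$, the statement that $\alpha$ has a prefix in $D$ has truth value
\[
A=\bigcup_{u\in W}\{t\in U\cap T_{s^\frown u}:\alpha(t)\in C_u\}.
\]
We check that $U\setminus A$ is open. The sets $T_s$, $T_{s^\frown u}$ and $C_u$ are clopen, so each point of $U\setminus A$ other than $s$ has a neighbourhood missing $A$. Suppose that $s\in U$. Every word has an extension $v$ with $\alpha(s)\notin C_v$, and then $\alpha(s^\frown u)\notin C_v$ for almost all $u$. By (\ref{local}), the set $\{u:s^\frown u\in A\}$ is thin, which completes the check.

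The formula for $h$ in Proposition \ref{total} therefore defines a function on $\Can$, which is sequentially continuous by Lemma \ref{bump}. For each $k$, every neighbourhood of $s$ contains a point $s^\frown u$ with $u$ extending $0^k1$, and $T_{s^\frown u}$ forces that $h$ is not constant on $C_{0^k}$. Hence $s\notin[\![\SUC]\!]$. Since $s$ was arbitrary, $[\![\SUC]\!]$ is empty. By Theorem \ref{main}, so is $[\![\COMP]\!]$.
\end{proof}

\end{document}
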